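# Stochastic Proximal Iteration: A Longer Memory Than Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic proximal iteration (SPI) is often preferred to stochastic gradient descent (SGD) for its stability. We ask how quickly it forgets its starting point when the random functions on $\mathbf R^n$ are convex and $L$-smooth and only their mean is $\mu$-strongly convex. For SGD the time constant is of order $\kappa=L/\mu$ in every dimension. We prove that for SPI, at its best constant step size, the worst-case time constant is of order exactly $n\kappa^2$. The lower bound also gives a two-dimensional problem on which SGD halves its error in $\mathcal O(\kappa)$ iterations, while SPI needs $\Omega(\kappa^2)$ for every step size schedule. Finally, SPI with step size $\alpha$ has a unique stationary distribution if $(1+\alpha L)^{n-1}(1-1/\kappa)<1$. For $n\ge2$ the constant $1$ cannot be increased, and step sizes of order $1/(nL)$ can already produce a continuum of stationary distributions.

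## 1 Introduction

Suppose we minimize $F(x)=\mathbf Ef(x)$ from i.i.d. samples $f_1,f_2,\ldots$ of a random convex function. Run an algorithm twice on the same samples, from two different starting points. The speed at which the two runs merge governs the decay of the initial error, the lifetime of a perturbation, and the convergence of the iterates in distribution.

For SGD on smooth functions, the runs merge exponentially fast as soon as $F$ is strongly convex. Ryu and Boyd [RB14] proved the same for SPI under a stronger hypothesis, which they express through $M$-restricted strong convexity. SPI is the implicit version of SGD, so one expects the stronger hypothesis to be a convenience of the proof. Does SPI forget as well as SGD when only $F$ is strongly convex?

In this paper we show that it does not, and we determine the loss. Section 2 fixes the setting and reviews earlier work. Section 3 identifies the obstruction and introduces our two tools, a time reversal and a family of functions that hide their curvature from SPI.

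In Section 4 we prove matching bounds showing that SPI is slower than SGD by a factor of order $n\kappa$ in the worst case. In Section 5 we show that at larger step sizes SPI may never forget its starting point. Section 6 lists what remains open.

**Note.** The body gives outlines. Complete proofs are in Appendices A, B, and C.

## 2 Problem Setup and Algorithms

### 2.1 Notation and Terminology

Fix $0<\mu\le L$ and put $\kappa=L/\mu$. A *problem* is the law of a jointly measurable random function $f:\mathbf R^n\to\mathbf R$ such that:

- $f$ is convex and $\nabla f$ is $L$-Lipschitz,
- $f(0)$ and $\nabla f(0)$ are integrable,
- $F=\mathbf Ef$ is $\mu$-strongly convex.

We write $x^\star$ for the minimizer of $F$ and $\sigma=\mathbf E\|\nabla f(x^\star)\|$. Norms are Euclidean or spectral, and $W_1$ is the Wasserstein distance of order one. Step sizes $\alpha_k>0$ are deterministic, but may depend on the problem in any way.

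Let $\Phi_k$ be the random map that sends the starting point of an algorithm to its $k$th iterate. For a constant step size $\alpha$, the *forgetting rate* is

$$\lambda(\alpha)=\inf_{x\ne y}\ \liminf_{k\to\infty}\ -\frac1k\log\mathbf E\|\Phi_kx-\Phi_ky\|.$$

Its reciprocal is the time constant mentioned in the abstract.

### 2.2 Stochastic Gradient Descent

SGD takes the step $x_k=x_{k-1}-\alpha_k\nabla f_k(x_{k-1})$. For $\alpha_k\le2/L$, cocoercivity of $\nabla f_k$ and strong convexity of $F$ show that two runs satisfy

$$\mathbf E\|x_k-y_k\|^2\le\bigl(1-\alpha_k\mu(2-\alpha_kL)\bigr)\,\mathbf E\|x_{k-1}-y_{k-1}\|^2.\tag{1}$$

Thus SGD forgets at rate at least $1/(2\kappa)$ when $\alpha=1/L$, and has a unique stationary distribution for every $\alpha<2/L$. This argument is standard; see [DDB20], and also [BM11, MG23].

### 2.3 Stochastic Proximal Iteration

SPI takes the step $x_k=T_{\alpha_kf_k}x_{k-1}$, where $T_{\alpha f}=(I+\alpha\nabla f)^{-1}$ is the proximal mapping. From now on, $\Phi_k$ and $\lambda$ refer to SPI.

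Ryu and Boyd assume that $f(x)-\frac12x^TMx$ is convex for a random matrix $M\succeq0$ with $\mathbf EM\succ0$. They deduce that $T_{\alpha f}$ is a contraction in expectation for every $\alpha>0$. The strongly convex analyses in [PN18, AD19, ESW20, RSD24] likewise use curvature bounds on the individual functions. Such bounds hold uniformly in $x$, whereas strong convexity of $F$ lets different functions supply the curvature at different points.

Two earlier results come closest without that hypothesis. Tovmasyan, Malinovsky, Condat, and Richtárik [TMCR25, Theorem 6.3] prove linear convergence to a neighborhood of $x^\star$ when $F$ is strongly convex and a similarity condition holds. This does not show that two runs merge inside the neighborhood. Hermer, Luke, and Sturm [HLS23, Theorem 2.9] prove that random iterations of averaged maps, which include SPI, converge in distribution whenever a stationary distribution exists. Their limit may depend on the starting point, and the theorem gives no rate.

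We know of no earlier uniqueness criterion or forgetting rate for SPI on the class of Section 2.1, and of no earlier lower bound showing a dependence on the dimension.

## 3 Analysis Preliminaries

### 3.1 Where the Curvature Is Evaluated

For twice differentiable functions, the derivatives of one step of SGD and of SPI are

$$I-\alpha\nabla^2f_k(x_{k-1})\qquad\text{and}\qquad\bigl(I+\alpha\nabla^2f_k(x_k)\bigr)^{-1}.$$

The point $x_{k-1}$ is independent of $f_k$, so the first Hessian averages to a Hessian of $F$. The point $x_k$ depends on $f_k$. Each function might therefore move the iterate to a place where that same function is flat.

### 3.2 Running SPI Backward

The inverse of a proximal step is an explicit gradient *ascent* step. If we fix the last iterate and run SPI backward, each Hessian is evaluated at a point independent of the function. The following bound then applies.

**Lemma 1.** *Let $H$ be a random symmetric matrix with $0\preceq H\preceq LI$ and $\mathbf EH\succeq\mu I$. For $t\ge2$ and $w\in\mathbf R^n$,*

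$$\mathbf E\|(I+\alpha H)^{-1}w\|^t\le\left(1-\frac1\kappa+\frac{(1+\alpha L)^{-t}}\kappa\right)\|w\|^t.$$

To fix the last iterate we integrate over starting points and change variables. The Jacobian of that change brings in the dimension.

Related ideas are well known in random dynamics. Reversed dynamics are used to study synchronization on the circle (see [New15]). Volume contraction is tied to relative entropy in [Bax89], and moment bounds give uniform control of stochastic flows in [Kun90].

### 3.3 Hiding Curvature

Let $n\ge2$ and write $x=(u,v)\in\mathbf R^{n-1}\times\mathbf R$. Take a nonempty closed convex set $C\subseteq\mathbf R^{n-1}$, a point $b\in\mathbf R^{n-1}$, and $\delta>0$. With $d(x)$ the distance from $x$ to $C\times\{0\}$, define

$$h=\begin{cases}d^2/2,&d\le\delta,\\ \delta d-\delta^2/2,&d>\delta,\end{cases}\qquad f_{b,C}(u,v)=L\left(\frac{\|u-b\|^2+v^2}2-h(u,v)\right).$$

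This function is flat in $v$ on $C\times[-\delta,\delta]$, and strongly curved in every direction far from that set.

**Lemma 2.** *Let $\rho=1/(1+\alpha L)$ and $(u',v')=T_{\alpha f_{b,C}}(u,v)$.*

1. *The function $f_{b,C}$ is convex with $L$-Lipschitz gradient, and $\nabla^2f_{b,C}\succeq L(1-\delta/d)I$ almost everywhere on $\{d>\delta\}$.*
2. *If $v\ge0$, then $\rho v\le v'\le v$.*
3. *If $|v|\le\delta$ and $\rho u+(1-\rho)b\in C$, then $(u',v')=(\rho u+(1-\rho)b,\ v)$.*

## 4 Rate of Forgetting

### 4.1 Exponential Forgetting

For $p\ge3n$, define

$$\gamma_p(\alpha)=\left[(1+\alpha L)^{n-1}\left(1-\frac1\kappa+\frac{(1+\alpha L)^{1-p}}\kappa\right)\right]^{1/p}.$$

The next theorem replaces contraction in expectation. It controls all starting points in a ball at once.

**Theorem 1.** *Let $B$ be the ball of radius $r$ about $x^\star$. For every problem, all step sizes, and every $p\ge3n$,*

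$$\mathbf E\operatorname{diam}\Phi_k(B)\le42\left(r+\sigma\sum_{j=1}^k\alpha_j\right)\prod_{j=1}^k\gamma_p(\alpha_j).$$

*In particular, if $\theta=n\kappa\log(1+\alpha L)\le2/9$, then*

$$\lambda(\alpha)\ge\bigl(1-\sqrt{2\theta}\bigr)\frac{\log(1+\alpha L)}\kappa.\tag{2}$$

For $\alpha L\ll1/(n\kappa)$ the bound (2) is approximately $\alpha\mu$, which is what (1) gives for SGD.

### 4.2 Slow Forgetting for All Step Sizes

SGD can increase its rate to order $1/\kappa$ by taking larger steps. In general SPI cannot.

**Theorem 2.** *Let $n\ge2$ and $\kappa\ge3$. There is a problem supported on at most $2n-1$ functions, and a starting point $x_0\ne x^\star$, such that for every sequence of step sizes SPI satisfies*

$$\mathbf E\|x_k-x^\star\|\ge\exp\left(-\frac{9k}{(n-1)\kappa^2}\right)\|x_0-x^\star\|.$$

*The bound remains true if $x_k$ is replaced by any convex combination of $x_0,\ldots,x_k$. Its right side is also a lower bound on the $W_1$ distance between the laws of $\Phi_kx_0$ and $\Phi_kx^\star$.*

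Combining Theorem 2 with (2) at $\theta=2/9$ gives our main result.

**Theorem 3.** *For $n\ge2$ and $\kappa\ge3$,*

$$\frac2{27\,n\kappa^2}\ \le\ \inf_{\text{problems}}\ \sup_{\alpha>0}\ \lambda(\alpha)\ \le\ \frac9{(n-1)\kappa^2}.$$

### 4.3 A Consequence for Optimization

The slow problem also separates the two methods in the usual sense of distance to the solution.

**Theorem 4.** *Take the problem and starting point of Theorem 2 with $n=2$ and $\kappa\ge24$. With suitable step sizes, SGD achieves $\mathbf E\|x_k-x^\star\|\le\frac12\|x_0-x^\star\|$ for some $k\le1537\kappa$. For any step sizes, SPI needs $k\ge\kappa^2/13$ to do so, even with averaging.*

### 4.4 Proof Outline and Remarks

For Theorem 1 we bound the $p$th moment of $D\Phi_k$ at a fixed final point, using Lemma 1. The change of variables costs a factor $(1+\alpha_jL)^{n-1}$ at step $j$. Morrey's inequality then converts the integral bound into a diameter bound.

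In Theorem 2, most samples shrink $u$ and leave $v$ alone. A fraction $q=3/\kappa$ of them make one coordinate of $u$ jump, and only these have curvature in $v$. Unless the step is very small, that curvature is felt only when an opposite jump in the same coordinate has not yet worn off. Larger steps contract more at each such coincidence, but they also erase earlier jumps sooner. The two effects cancel and leave a rate of at most $q^2/(n-1)$.

The starting point in Theorem 2 lies within $\sigma/L$ of $x^\star$. There is therefore no conflict with results on fast convergence to a noise dominated region. We have not optimized the numerical constants.

## 5 Stationary Distributions

In this section the step size is a constant $\alpha$.

### 5.1 Uniqueness

**Theorem 5.** *Assume that*

$$(1+\alpha L)^{n-1}(1-1/\kappa)<1.\tag{3}$$

*Then $\gamma_p(\alpha)<1$ for all large $p$, and SPI has a unique stationary distribution $\pi$. The mean $m_\pi=\int\|x-x^\star\|\,d\pi$ is finite, and for $p\ge3n$,*

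$$W_1(\operatorname{law}(x_k),\pi)\le42\bigl(\|x_0-x^\star\|+m_\pi+k\alpha\sigma\bigr)\gamma_p(\alpha)^k.$$

When $n=1$, condition (3) holds for every step size. In general it holds whenever $\alpha L\le1/(n\kappa)$.

### 5.2 Permanent Memory

**Theorem 6.** *Let $n\ge2$, and assume one of the following:*

- *(a) $\lceil\alpha L\rceil^{n-1}(1-1/\kappa)>1$,*
- *(b) $\alpha L\bigl(n(1-1/\kappa)-1\bigr)>1$.*

*Then there is a problem supported on finitely many functions for which SPI has a continuum of stationary distributions with pairwise disjoint supports. Moreover, two suitably started runs stay at the same positive distance forever.*

Case (a) shows that the right side of (3) cannot be replaced by any larger constant. Indeed, fix an integer $N_0\ge2$. Take $\alpha L$ slightly above $N_0-1$ and $1-1/\kappa$ slightly above $N_0^{1-n}$. Then (a) holds, and the left side of (3) is arbitrarily close to $1$.

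Case (b) holds whenever $\kappa\ge4$ and $\alpha L>4/n$. For each fixed $\kappa\ge4$, the step size at which uniqueness can first fail is therefore of order $1/(nL)$. SGD retains uniqueness for all $\alpha<2/L$.

### 5.3 Proof Outline and Remarks

Theorem 5 follows from Theorem 1 by a standard Cauchy argument for iterated random functions (*cf.* [DF99]).

For Theorem 6, the coordinate $u$ moves by random homotheties of a cube or a simplex. Each function is made flat in $v$ over the image of its own homothety, so $v$ never changes. Every point is missed by enough of these images to keep $F$ strongly convex. The simplex system is the one that generates the Sierpiński gasket and its overlapping variants [BMS04].

In all our examples each function is flat in $v$ on an open set, which forces $\mathbf EM$ to be singular. Thus the hypothesis of Ryu and Boyd cannot be weakened to strong convexity of $F$ in their contraction result.

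## 6 Conclusion and Further Directions

When only the mean is strongly convex, the worst-case time constant of SPI is of order $n\kappa^2$, against $\kappa$ for SGD. The loss arises because an implicit step evaluates curvature at a point that depends on the sample.

Two questions remain. First, for large $\kappa$ we locate the first failure of uniqueness only between $1/(n\kappa L)$ and $4/(nL)$. The order in $n$ is settled, but the dependence on $\kappa$ is not. Second, Theorems 2 and 4 concern step sizes fixed in advance. It would be interesting to know how much is gained by choosing $\alpha_k$ after seeing $f_k$ and $x_{k-1}$.

# Appendices

Appendix A proves the lemmas, Appendix B the positive results, and Appendix C the lower bounds.

## A Auxiliary results

*Proof of Lemma 1.* Assume $\|w\|=1$. Let $h_i$ be the eigenvalues of $H$, and $w_i$ the coordinates of $w$ in an orthonormal eigenbasis. Then

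$$\Bigl(\sum_iw_i^2(1+\alpha h_i)^{-2}\Bigr)^{t/2}\le\sum_iw_i^2(1+\alpha h_i)^{-t}\le1-\bigl(1-(1+\alpha L)^{-t}\bigr)\frac{w^THw}L.$$

The first inequality is Jensen's. The second bounds the convex function $h\mapsto(1+\alpha h)^{-t}$ by its chord on $[0,L]$. Now take expectations. □

*Proof of Lemma 2.* The function $h$ is the Moreau envelope of $\delta d$, so it is convex with $1$-Lipschitz gradient [BC11]. The same is then true of $\frac12\|x\|^2-h$, which differs from $f_{b,C}/L$ by an affine function.

The gradient of $d^2/2$ is $1$-Lipschitz. Hence $\nabla d\,\nabla d^T+d\,\nabla^2d\preceq I$ almost everywhere on $\{d>0\}$. On $\{d>\delta\}$ this gives $\nabla^2h=\delta\nabla^2d\preceq(\delta/d)I$, which proves part 1.

With $\Pi_C$ the projection onto $C$, we have

$$\nabla h(u,v)=c\,(u-\Pi_Cu,\ v),\qquad c=\min\{1,\delta/d\}\in(0,1],\qquad\|\nabla h\|\le\delta.\tag{4}$$

The point $(u',v')$ is the unique solution of

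$$(u',v')=\rho\,(u,v)+(1-\rho)\bigl[(b,0)+\nabla h(u',v')\bigr].\tag{5}$$

The last coordinate gives $v'=\rho v/(1-(1-\rho)c)$, with $c$ evaluated at $(u',v')$. This proves part 2. At the point proposed in part 3 we have $\nabla h=(0,v)$, so that point solves (5). □

We also need Morrey's inequality with a constant independent of $n$. We write $|B|$ for the volume of $B$.

**Lemma 3.** *If $\Phi$ is a $C^1$ map on a closed ball $B\subset\mathbf R^n$ of radius $r>0$ and $p\ge3n$, then*

$$\operatorname{diam}\Phi(B)\le6rS,\qquad S=\left(\frac1{|B|}\int_B\|D\Phi\|^p\right)^{1/p}.$$

*Proof.* Fix $x\in B$ and $0<t\le1$. The set $x+t(B-x)$ lies in $B$ and has volume $t^n|B|$. By Hölder's inequality, the mean of $\|D\Phi\|$ over it is at most $t^{-n/p}S$. Integrate $D\Phi$ along the segment from $x$ to $x'$, and average over $x'\in B$. The distance from $\Phi(x)$ to the mean of $\Phi$ on $B$ is then at most $2rS\int_0^1t^{-1/3}dt=3rS$. □

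## B Main results

*Proof of Theorem 1.* We prove the bound for a ball of radius $r>0$ with any center $z$, with $\sigma$ replaced by $\sigma_z=\mathbf E\|\nabla f(z)\|$. Write

$$\Gamma=\prod_{j=1}^k\gamma_p(\alpha_j),\qquad R=r+\sigma_z\sum_{j=1}^k\alpha_j.$$

*Step 1: smoothing.* Convolve every $f$ with a fixed smooth probability density supported in the ball of radius $\varepsilon$ about $0$. This preserves convexity, $L$, and $\mu$, and changes gradients by at most $L\varepsilon$. By nonexpansiveness, $T_{\alpha f}$ changes uniformly by at most $\alpha L\varepsilon$, and $\Phi_k$ by at most $L\varepsilon\sum_j\alpha_j$.

Letting $\varepsilon\to0$, it suffices to treat smooth $f$. Then $\Phi_k$ is a diffeomorphism of $\mathbf R^n$, and dominated convergence gives $\mathbf E\nabla^2f(y)=\nabla^2F(y)\succeq\mu I$ for every $y$.

*Step 2: time reversal.* Let $\Psi=\Phi_k^{-1}$ and fix a deterministic $y$. For $j=k,\ldots,1$, define

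$$y_k=y,\qquad y_{j-1}=y_j+\alpha_j\nabla f_j(y_j),\qquad A_j=I+\alpha_j\nabla^2f_j(y_j).$$

Then $\Psi y=y_0$ and $D\Psi(y)=A_1\cdots A_k$. Put $J(y)=D\Phi_k(\Psi y)=D\Psi(y)^{-1}$. Since each $A_j$ is symmetric,

$$J(y)^T=A_1^{-1}\cdots A_k^{-1}.$$

For a fixed unit vector $w$, set $w_k=w$ and $w_{j-1}=A_j^{-1}w_j$, so that $w_0=J(y)^Tw$. The pair $(y_j,w_j)$ depends only on $f_{j+1},\ldots,f_k$, and is therefore independent of $f_j$. Applying Lemma 1 conditionally at each step gives

$$\mathbf E\|J(y)^Tw\|^{p-1}\le\prod_{j=1}^k\left(1-\frac1\kappa+\frac{(1+\alpha_jL)^{1-p}}\kappa\right).$$

The unit sphere has a $1/2$-net with at most $5^n$ points, and $\|J\|\le2\max_w\|J^Tw\|$ over this net.

The smallest singular value of $D\Psi$ is $1/\|J\|$. Each of the other $n-1$ is at most $\prod_j(1+\alpha_jL)$. Thus $\|J\|\det D\Psi\le\prod_j(1+\alpha_jL)^{n-1}$. Together these bounds give, for every $y$,

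$$\mathbf E\bigl[\|J(y)\|^p\det D\Psi(y)\bigr]\le2^p\,5^n\,\Gamma^p.\tag{6}$$

*Step 3: change of variables.* Define

$$X=\frac1{|B|}\int_B\|D\Phi_k(x)\|^p\left(1+\frac{\|\Phi_kx-z\|}R\right)^{1-p}dx.$$

Substitute $x=\Psi y$, enlarge the domain to $\mathbf R^n$, and apply Tonelli's theorem and (6). We have $p-1\ge n+1$, and $\int_{\mathbf R^n}(1+\|y\|)^{-n-1}dy$ equals the volume of the unit ball. Therefore

$$\mathbf EX\le2^p\,5^n\,\Gamma^p\,(R/r)^n.$$

*Step 4: the diameter.* Let $Y=\sup_{x\in B}\|\Phi_kx-z\|$. As in [RB14, Theorem 6], nonexpansiveness and the bound $\|T_{\alpha f}z-z\|\le\alpha\|\nabla f(z)\|$ give $Y\le r+\sum_j\alpha_j\|\nabla f_j(z)\|$. Hence $\mathbf EY\le R$. By Lemma 3 and Hölder's inequality,

$$\begin{aligned}\mathbf E\operatorname{diam}\Phi_k(B)&\le6r\,\mathbf E\bigl[(1+Y/R)^{1-1/p}X^{1/p}\bigr]\le12r\,(\mathbf EX)^{1/p}\\&\le24\cdot5^{1/3}\,r\,(R/r)^{n/p}\,\Gamma\le42R\,\Gamma.\end{aligned}$$

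*Step 5: the rate.* The diameter bound implies $\lambda(\alpha)\ge-\log\gamma_p(\alpha)$. Let $a=\log(1+\alpha L)$, $\tau=\sqrt{2\theta}$, and $p=\tau/a$. Since $\theta\le2/9$, we have $p=n\kappa\sqrt{2/\theta}\ge3n$. Then

$$p\log\gamma_p(\alpha)\le(n-1)a-\frac{1-e^{-(\tau-a)}}\kappa\le na-\frac{1-e^{-\tau}}\kappa\le\frac{\theta-\tau+\tau^2/2}\kappa=-\frac{\tau(1-\tau)}\kappa.$$

The second inequality uses $e^{-(\tau-a)}-e^{-\tau}\le a$ and $\kappa\ge1$. Dividing by $p$ gives (2). □

*Proof of Theorem 5.* As $p\to\infty$, $\gamma_p(\alpha)^p$ tends to the left side of (3). Fix $p\ge3n$ with $\gamma=\gamma_p(\alpha)<1$, and let $\nu_k$ be the law of $\Phi_kx^\star$.

If $f_0$ is an additional independent sample, then $\Phi_k(T_{\alpha f_0}x^\star)$ has law $\nu_{k+1}$. Apply Theorem 1 conditionally on $f_0$, with $r=\alpha\|\nabla f_0(x^\star)\|$. This gives

$$W_1(\nu_k,\nu_{k+1})\le42(k+1)\alpha\sigma\gamma^k.$$

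These bounds are summable, so $\nu_k$ converges in $W_1$ to a law $\pi$ with finite mean. One step of SPI is nonexpansive in $W_1$, so $\pi$ is stationary.

Now take $Z\sim\pi$ independent of the samples. Apply Theorem 1 conditionally on $Z$, with $r=\|x_0-x^\star\|+\|Z-x^\star\|$. Since $\Phi_kZ\sim\pi$, this gives the stated bound. In particular, the law of $\Phi_kx$ converges weakly to $\pi$ for every $x$. Integrating this convergence against any stationary distribution shows that it equals $\pi$. □

## C Counter examples

*Proof of Theorem 2.* Set

$$m=n-1,\qquad q=\frac3\kappa,\qquad\eta=\frac q{4m},\qquad\delta=\frac\eta3.$$

With probability $1-q$, let $f(u,v)=\frac L2\|u\|^2$. With probability $q$, choose $i\in\{1,\ldots,m\}$ and $s\in\{-1,1\}$ uniformly and independently, and let

$$f=f_{b,C},\qquad b=se_i,\qquad C=\{u:su_i\ge\eta\}.$$

We call the second event a *jump*.

For every $x$ and $i$, at least one sign has $su_i\le0$, and hence $d(x)\ge\eta$. By Lemma 2, $\nabla^2F\succeq\frac q2\cdot\frac{2L}3I=\mu I$ almost everywhere. Since $\nabla F$ is Lipschitz, $F$ is $\mu$-strongly convex. It is also even, so $x^\star=0$.

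Start at $x_0=(0,\delta)$, and write $x_k=(u_k,v_k)$ and $\rho_k=1/(1+\alpha_kL)$. By Lemma 2, the sequence $v_k$ is positive and nonincreasing. By (4) and (5),

$$u_k=\rho_ku_{k-1}+(1-\rho_k)\xi_k,$$

where $\xi_k=0$ if there is no jump. At a jump $(i,s)$ we have $\xi_k=(1-c')se_i$ for some $c'\in[0,\delta]$. A given coordinate jumps with probability $q/m$, so induction gives

$$\mathbf E|u_{k,i}|\le q/m\qquad\text{for all }k\text{ and }i.\tag{7}$$

We claim that

$$\mathbf E\log(v_{k-1}/v_k)\le q^2/m.\tag{8}$$

Write $\rho=\rho_k$. By part 2 of Lemma 2, the logarithm is at most $\log(1/\rho)\le(1-\rho)/\rho$. By part 3, it vanishes unless step $k$ is a jump $(i,s)$ with

$$\rho\,su_{k-1,i}+1-\rho<\eta.\tag{9}$$

If $1-\rho<2\eta$, then $\rho>1/2$ and $(1-\rho)/\rho\le4\eta=q/m$. A jump has probability $q$, so (8) follows.

If $1-\rho\ge2\eta$, then (9) implies $-su_{k-1,i}>(1-\rho)/(2\rho)$. Conditionally on a jump, $(i,s)$ is uniform and independent of $u_{k-1}$. So (7) gives $\mathbf E(-su_{k-1,i})_+\le q/(2m)$. By Markov's inequality, the probability of a jump satisfying (9) is at most

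$$q\cdot\frac qm\cdot\frac\rho{1-\rho}.$$

Multiplying by $(1-\rho)/\rho$ again gives (8).

Summing (8) and applying Jensen's inequality yields

$$\mathbf Ev_k\ge\delta\exp(-kq^2/m),$$

which is the right side of the stated bound. Every convex combination of $x_0,\ldots,x_k$ has last coordinate at least $v_k$, and hence norm at least $v_k$. Finally, the run started at $0$ has last coordinate $0$ forever. Testing against the $1$-Lipschitz function $(u,v)\mapsto v$ proves the claim about $W_1$. □

*Proof of Theorem 4.* The claim for SPI follows from Theorem 2 and $(\log2)/9>1/13$.

Here $\delta=1/(4\kappa)$. Let $K=\lceil768\kappa\rceil$. Run SGD for $K$ steps of size $1/L$, followed by $K$ steps of sizes $\alpha_{K+j}=1/(jL)$.

By (4), every step multiplies $v$ by a number in $[0,1]$. In particular, the run started at $0$ keeps $v=0$. Comparing with that run through (1) gives

$$\mathbf E|v_{2K}|\le\mathbf E|v_K|\le\delta e^{-K/(2\kappa)}\le\delta/8.$$

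In the second phase,

$$u_{K+j}=\left(1-\frac1j\right)u_{K+j-1}+\frac{b_j+\zeta_j}j.$$

Here $b_j=\zeta_j=0$ if there is no jump, while $b_j=\pm1$ and $|\zeta_j|\le\delta$ at a jump. Thus $u_{2K}$ is the average of the $b_j+\zeta_j$. The $b_j$ are i.i.d. with mean $0$ and variance $q$, and $q\le1/8$. Therefore

$$\mathbf E|u_{2K}|\le\sqrt{q/K}+q\delta\le\delta/4+\delta/8.$$

Hence $\mathbf E\|x_{2K}\|\le\delta/2$, and $2K\le1537\kappa$. □

*Proof of Theorem 6.* Let $\rho=1/(1+\alpha L)$. Suppose we have a compact convex set $Q\subset\mathbf R^{n-1}$ and points $b_1,\ldots,b_N\in Q$, and put $C_j=\rho Q+(1-\rho)b_j\subseteq Q$. Suppose also that

$$\text{no point lies in more than }\ell\text{ of the }C_j,\qquad\text{where }\ell/N<1-1/\kappa.\tag{10}$$

For any $\ell+1$ of the sets $C_j\times\{0\}$, the largest of the distances from $x$ to them is continuous, positive, and coercive in $x$. It therefore has a positive minimum. So there is an $\eta>0$ such that every $x\in\mathbf R^n$ is at distance at least $\eta$ from at least $N-\ell$ of these sets.

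Choose $0<\delta<\eta$ with $(1-\ell/N)(1-\delta/\eta)\ge1/\kappa$, and let $f$ be uniform on the functions $f_{b_j,C_j}$. By part 1 of Lemma 2, $F$ is $\mu$-strongly convex. By part 3,

$$T_{\alpha f_{b_j,C_j}}(u,v)=(\rho u+(1-\rho)b_j,\ v)\qquad\text{for }u\in Q,\ |v|\le\delta.$$

Thus runs started at $(u,v)$ and $(u,\tilde v)$ in $Q\times[-\delta,\delta]$ stay at distance $|v-\tilde v|$. Let $\nu$ be the law of $(1-\rho)\sum_{t\ge0}\rho^tb_{j_t}$, with i.i.d. uniform indices $j_t$. For each $|v|\le\delta$, the copy of $\nu$ on $Q\times\{v\}$ is stationary.

It remains to arrange (10).

In case (a), let $N_0=\lceil\alpha L\rceil$, which is at least $2$. Take $Q=[0,1]^{n-1}$, and let the $b_j$ range over $\{0,\frac1{N_0-1},\ldots,1\}^{n-1}$. The $C_j$ are cubes of side $\rho$ whose corners form a grid of spacing

$$\frac{1-\rho}{N_0-1}=\frac{\rho\,\alpha L}{N_0-1}>\rho.$$

They are disjoint, so we may take $\ell=1$. Then $\ell/N=N_0^{1-n}<1-1/\kappa$ by (a).

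In case (b), let $Q$ be a simplex with vertices $b_1,\ldots,b_n$, so $N=n$. The set $C_j$ consists of the points of $Q$ whose $j$th barycentric coordinate is at least $1-\rho$. These coordinates sum to $1$, so we may take

$$\ell=\left\lfloor\frac1{1-\rho}\right\rfloor\le1+\frac1{\alpha L}<n\left(1-\frac1\kappa\right),$$

where the last inequality is (b). □
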